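# Consistency and fluctuations for stochastic gradient Langevin dynamics without drift conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Langevin dynamics (SGLD) is routinely run on posteriors, such as those of neural networks or heavy-tailed regression models, that violate the Lyapunov conditions under which its ergodic averages have been analysed. We replace these conditions by the integrability, under the posterior $\pi$, of the local derivatives of $\log\pi$ and of the gradient noise.

If $\int\pi^q<\infty$ and the step-sizes satisfy $\delta_m\lesssim m^{-\alpha}$ with $\alpha>q/(1+2q)$, then almost surely the iterates either tend to infinity or give consistent estimates. This exponent does not depend on the dimension and cannot be lowered: with slower decay, the algorithm can be inconsistent without diverging. When nothing is known about the tails, the condition $\delta_m=O(m^{-1/3})$ is necessary and sufficient. A simple restart rule eliminates divergence. We also prove a central limit theorem with explicit bias at the optimal step-size $m^{-1/3}$, under the Kipnis–Varadhan condition.

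## 1. Introduction

Large Bayesian models are often fitted with samplers that look at a small part of the data at each iteration. The best known is the SGLD algorithm of Welling and Teh (2011). Having no accept-reject step, it loses two guarantees of the Metropolis–Hastings algorithm. An irreducible Metropolis–Hastings chain is consistent whatever the shape of its target (Tierney, 1994), and it obeys a central limit theorem (CLT) whenever its asymptotic variance is finite (Kipnis and Varadhan, 1986).

Teh, Thiery and Vollmer (2016), building on Lamberton and Pagès (2002), proved consistency and a CLT for SGLD, and identified $\delta_m\asymp m^{-1/3}$ as the best polynomial schedule. They assume a Lyapunov function which forces the drift to point inwards and to grow at most linearly. They leave heavy tails aside, and Hitchcock and Hoogland (2025) point out that even deep linear networks violate both this assumption and the usual global Lipschitz condition.

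Most other analyses also keep a confinement hypothesis. It may be dissipativity (Raginsky et al., 2017), convexity (Paulin and Whalley, 2026b), or a Lyapunov condition for an adaptive or tamed scheme (Lemaire, 2007; Lovas et al., 2023). The closest result we know without one is Theorem 3 of Balasubramanian et al. (2022): for exact Lipschitz gradients and square-summable steps, the time-averaged laws converge to $\pi$. That result concerns laws rather than a single run, and it excludes the optimal schedule.

In this paper we determine how fast the steps must decay for SGLD to be sound with neither confinement nor global Lipschitz bounds. Under integrability conditions alone, every run that does not diverge is consistent (Theorem 6), and divergence can be removed (Theorem 7). The three fluctuation regimes of Teh et al. persist (Theorem 9). The decay exponents that we require are sharp (Theorem 10).

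The proofs follow the algorithm by a Langevin diffusion whose drift is perturbed by $O(\delta_m)$. This step combines an inequality of Paulin and Whalley (2026a) with the idea of absorbing numerical errors into a drift, as in Hairer et al. (2011) and Altschuler and Chewi (2024). The perturbation has energy of order $\sum_m\delta_m^3$. This is infinite for $\alpha\le1/3$, so no global change of measure is available, and we work one excursion at a time.

The main new tool is Lemma 4. A perturbation of size $\gamma$ on $N$ unit balls increases occupation measures by a factor at most $e^{C\gamma N}$, however slowly the diffusion mixes. This is a continuous counterpart of a bound of O'Cinneide (1993) for finite Markov chains.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. For a function $f$ we set $f^*(x)=\sup_{|y-x|<1}|f(y)|$. For a ball $B$, the ball $aB$ has the same centre and $a$ times the radius. We put $L^{1+}(\pi)=\bigcup_{s>1}L^s(\pi)$.

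## 2. Stochastic Gradient Langevin Dynamics

Let $\pi$ be a positive $C^\infty$ probability density on $\mathbb R^d$, and let $b=\frac12\nabla\log\pi$. The Langevin diffusion $dX_t=b(X_t)\,dt+dW_t$ has generator $\mathcal A=b\cdot\nabla+\frac12\Delta$. Since its reversible measure is finite, it does not explode, and $\pi$ is its only invariant law. From a deterministic point $\theta_0$, SGLD iterates
$$\theta_m=\theta_{m-1}+\delta_m\,b(\theta_{m-1})+\tfrac12\delta_m\,H(\theta_{m-1},\mathcal U_m)+\delta_m^{1/2}\eta_m .\tag{1}$$
Here $(\eta_m)$ and $(\mathcal U_m)$ are independent i.i.d. sequences and $\eta_m\sim \mathrm N(0,I_d)$. The gradient error $H(x,\mathcal U)$ has mean zero and covariance $\Sigma(x)$. With $T_m=\delta_1+\dots+\delta_m$, the estimator and the bias-to-fluctuation ratio of Teh et al. are
$$\pi_m(\varphi)=\frac1{T_m}\sum_{j<m}\delta_{j+1}\varphi(\theta_j),\qquad \mathbb B_m=T_m^{-1/2}\sum_{j\le m}\delta_j^2 .$$
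The event that the algorithm does not diverge is
$$\mathcal R=\{\liminf_m|\theta_m|<\infty\}.$$

Let $\theta'$ be obtained from $x$ by one step of size $\delta\le1$. If $g$ has bounded derivatives of orders one to six, Taylor's formula gives
$$\mathbf E\,g(\theta')-g(x)=\delta\mathcal Ag(x)+\delta^2\mathcal A_1g(x)+O\big(\delta^3(1+|b(x)|^3+\mathbf E|H(x,\mathcal U)|^3)\big),\tag{2}$$
where
$$\mathcal A_1g=\tfrac12\langle bb^\top+\tfrac14\Sigma,\nabla^2g\rangle+\tfrac12\,b\cdot\nabla\Delta g+\tfrac18\Delta^2g .$$

## 3. Assumptions and Stability Analysis

### 3.1 Basic assumptions

**Assumption 1.** The step-sizes are positive and non-increasing, with $\delta_m\to0$ and $T_m\to\infty$.

The local size of the model is measured by
$$\Lambda_p(x)=1+\sup_{|y-x|<1}\Big\{|b(y)|+|\nabla b(y)|+|\nabla^2b(y)|+\big(\mathbf E|H(y,\mathcal U)|^p\big)^{1/p}\Big\}.$$

**Assumption 2.** We have $\delta_m\lesssim m^{-\alpha}$, and one of the following holds.

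- **(F)** *Fast decay.* $\alpha=1/3$ and $\pi(\Lambda_8^9)<\infty$.
- **(S)** *Slow decay.* For some $q\in(0,1)$, $\int\pi^q\,dx<\infty$ and $q/(1+2q)<\alpha<1/3$. Moreover $\pi(\Lambda_p^{p+1})<\infty$ for every $p\ge8$.

Set $\beta=\alpha/(1-\alpha)\le1/2$. Since $T_m\lesssim m^{1-\alpha}$, there is a constant $\kappa$ with
$$\delta_m\le\kappa\,T_m^{-\beta}.\tag{3}$$
Together with $\mathbb B_m^2\ge m\delta_m^3$, this shows that $\delta_m\lesssim m^{-1/3}$ is equivalent to the boundedness of $\mathbb B_m$.

In case (F) we fix $p=8$. In case (S) we have $\beta(1+q)/q>1$. We can therefore fix $\varepsilon\in(0,\beta/d)$, $\nu=(\beta-d\varepsilon)/q$ and $p\ge8$ such that
$$2\beta-2\varepsilon+\nu(1-q)>1,\qquad \varepsilon(p/3-2)\ge2 .\tag{4}$$
In both cases we write $\Lambda=\Lambda_p$ and $k=p/2$, so that $\beta k>1$. The function $\Lambda$ is locally bounded. We define $\lambda$ like $\Lambda$ with radius $1/4$ in place of $1$, and set $\lambda_m=\lambda(\theta_m)$.

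### 3.2 A perturbed diffusion that follows the algorithm

In Sections 3.2 and 3.3 and in Appendix B the clock starts at a large time $t_0$. Thus $T_m=t_0+\delta_1+\dots+\delta_m$, and (3) is assumed for this clock. Constants do not depend on $t_0$ or on the step sequence, except through $\kappa$.

We use Theorem 2.1 of Paulin and Whalley (2026a). If $V$ is centred and independent of $\eta\sim\mathrm N(0,I_d)$, the Wasserstein distance of order $k$ between the laws of $\eta+V$ and $\eta$ is at most $C_k\|V\|_{2k}^2$. Choosing the couplings measurably, we obtain variables $\eta'_{m+1}$ that are standard Gaussian given the past, and such that
$$\zeta_{m+1}=\eta_{m+1}+\tfrac12\delta_{m+1}^{1/2}H(\theta_m,\mathcal U_{m+1})-\eta'_{m+1}$$
has conditional mean zero and conditional $L^k$ norm $\lesssim\delta_{m+1}\lambda_m^2$.

Interpolating the increments $\delta_m^{1/2}\eta'_m$ by independent Brownian bridges gives a process $W$. We also take an independent Poisson process of rate one. Let $\mathcal F_t$ be generated by these two processes up to time $t$ and by all steps with $T_m\le t$. Then $W$ is an $(\mathcal F_t)$-Brownian motion.

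Put $e_0=0$. For $T_m\le t\le T_{m+1}$, write $\Delta W_t=W_t-W_{T_m}$ and define
$$Y_t=\theta_m+e_m+(t-T_m)\{b(\theta_m)-e_m\}+\Delta W_t+\nabla b(\theta_m)\int_{T_m}^t\Delta W_s\,ds,$$
and $e_{m+1}=Y_{T_{m+1}}-\theta_{m+1}$. The process $Y$ is continuous and adapted, and
$$dY_t=\{b(Y_t)+u_t\}\,dt+dW_t,\qquad u_t=b(\theta_m)+\nabla b(\theta_m)\Delta W_t-b(Y_t)-e_m .\tag{5}$$
For $t\in[T_m,T_{m+1})$ we set $\bar\theta_t=\theta_m$ and $R_t=t^\beta(|u_t|+|e_m|)$.

**Lemma 3.** *Write $\delta=\delta_{m+1}$ and suppose $\delta\le1/6$. Then*
$$\mathbf E\big[|e_{m+1}|^k\mid\mathcal F_{T_m}\big]\le(1-2\delta)|e_m|^k+C\delta^{k+1}\lambda_m^p .\tag{6}$$
*If $|e_m|$, $\delta\lambda_m$ and $\sup_{T_m\le s\le t}|\Delta W_s|$ are at most $1/16$, then $|Y_t-\theta_m|<1/4$ and*
$$|u_t|\lesssim\lambda_m|e_m|+\lambda_m^2\delta+\lambda_m|\Delta W_t|^2 .\tag{7}$$

**Proof.** We have $e_{m+1}=(1-\delta)e_m+\xi$, where
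$$\xi=\nabla b(\theta_m)\int_{T_m}^{T_{m+1}}\Delta W_s\,ds-\delta^{1/2}\zeta_{m+1}.$$
This variable is conditionally centred, with conditional $L^k$ norm $\lesssim\delta^{3/2}\lambda_m^2$. Now use
$$|a+\xi|^k\le|a|^k+k|a|^{k-2}a\cdot\xi+C(|a|^{k-2}|\xi|^2+|\xi|^k),$$
the bound $(1-\delta)^k\le1-3\delta$, and Young's inequality. This gives (6).

Under the stated conditions, $|Y_t-\theta_m-\Delta W_t|\le|e_m|+\frac{17}{16}\delta\lambda_m$. The second claim follows by expanding $b(Y_t)$ around $\theta_m$. ∎

### 3.3 Stability

For measurable $c,f\ge0$, define the Green operator of the unperturbed diffusion by
$$G_cf(x)=\mathbf E_x\int_0^\infty e^{-\int_0^tc(X_s)ds}f(X_t)\,dt .$$

**Lemma 4 (Comparison).** *Let $B_1,\dots,B_N$ be balls of radius $\ell\le1$, with $|b|\le1/\ell$ on every $5B_i$. Let $dZ_t=\{b(Z_t)+a_t\}dt+dW_t$, where $a$ is progressively measurable and $|a_t|\le\gamma\,\mathbf 1\{Z_t\in\bigcup_iB_i\}$ for some $\gamma\le1$. Let $0\le c\le2$, and let $\sigma$ be a stopping time with hazard rate $c(Z_t)$. Then for every $f\ge0$,*
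$$\mathbf E\int_0^\sigma f(Z_t)\,dt\le e^{C_d\gamma\ell N}\,\mathbf E\,G_cf(Z_0),$$
*where $C_d$ depends only on $d$.*

The proof is in Appendix A.

Fix a closed ball $K$ and suppose $\theta_0\in K$. Let $S_0=t_0$, and let $S_1<S_2<\dots$ be the Poisson times at which $Y\in K$. We call the intervals $[S_i,S_{i+1})$ *tours*. For $f\ge0$, set $\|f\|_K=\pi(f)+\sup_{2K}f$.

**Proposition 5 (Stability).** *Let Assumptions 1 and 2 hold. There is an event $\mathcal G$ whose probability tends to one as $t_0\to\infty$, uniformly over $\theta_0\in K$ and step sequences satisfying (3), with the following properties. Here $f\ge0$ is any locally bounded measurable function.*

*(a) Almost surely on $\mathcal G$, $S_{i+1}\le2S_i$ for all $i$ and $|Y_t-\bar\theta_t|<1/4$ for all $t$. Moreover $|Y_t-\bar\theta_t|\to0$.*

*(b) $\mathbf E[\mathbf 1_{\mathcal G}\int_{t_0}^tf(Y_s)ds]\lesssim t\|f\|_K$ and $\mathbf E[\mathbf 1_{\mathcal G}\int_{t_0}^tR_s^2ds]\lesssim t$.*

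*(c) If $f\in L^{1+}(\pi)$, then $\limsup_t t^{-1}\int_{t_0}^tf(Y_s)ds\lesssim\|f\|_K$ almost surely on $\mathcal G$.*

*(d) If $f\in L^{1+}(\pi)$, the integral of $f(Y)$ over the tour containing $t$ is bounded in probability on $\mathcal G$ as $t\to\infty$.*

*The constants in (b) and (c) do not depend on $f$.*

The proof is in Appendix B. It treats the perturbation by Lemma 4 where $\pi$ is large, a region of small volume. It uses Girsanov's theorem elsewhere, where little time is spent.

### 3.4 Scope of the analysis

Consider a neural network with a Gaussian prior and a Gaussian or softmax likelihood. Suppose that its activations are smooth with polynomially bounded derivatives, as for linear, tanh or softplus units. For minibatch gradients, $\Lambda_p$ grows polynomially and $\pi$ is bounded by a multiple of the prior. Assumption 2 therefore holds for every polynomially decaying schedule.

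Logistic and Student regression with Student or Cauchy priors have bounded $\Lambda_p$, so case (F) applies. In general, if $\pi$ has a finite moment of order $a>0$, Hölder's inequality gives $\int\pi^q<\infty$ for $q>d/(d+a)$. The condition on $\alpha$ in (S) then holds for $\alpha>d/(3d+a)$.

Our results are asymptotic, and they do not cover non-smooth activations.

## 4. Consistency

**Theorem 6 (Consistency).** *Let Assumptions 1 and 2 hold, and let $\varphi$ be continuous with $\varphi^*\in L^{1+}(\pi)$. Then $\pi_m(\varphi)\to\pi(\varphi)$ almost surely on $\mathcal R$. In particular, almost surely, either $|\theta_m|\to\infty$ or $\pi_m$ converges weakly to $\pi$.*

**Proof.** **Reduction to $\mathcal G$.** Fix a ball $K$, and let $m_j$ be the first index $m\ge j$ with $\theta_m\in K$. Conditionally on the past, Proposition 5 applies to the chain after $m_j$, with $t_0=T_{m_j}\ge T_j$. The probability that $m_j<\infty$ and the corresponding event $\mathcal G$ fails tends to zero as $j\to\infty$. Moreover $\mathcal R$ is the increasing union, as $K\uparrow\mathbb R^d$, of the events that $K$ is visited infinitely often. So it suffices to argue on $\mathcal G$.

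**Occupation measures of $Y$.** By (c) with $f=\mathbf 1\{|x|>r\}$, the normalised occupation measures of $Y$ are almost surely tight. By (b),
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\int_{t_0}^t|u_s|\,ds\Big]\lesssim t^{1-\beta}.$$
The Borel–Cantelli lemma along dyadic times gives $t^{-1}\int_{t_0}^t|u_s|ds\to0$. Itô's formula and the martingale law of large numbers then yield $t^{-1}\int_{t_0}^t\mathcal Ag(Y_s)ds\to0$ for all $g$ in a countable dense subset of $C_c^\infty$.

Every limit point therefore annihilates $\mathcal AC_c^\infty$. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) it is invariant, and so it equals $\pi$.

**Return to the algorithm.** By (a), $\pi_m(g)\to\pi(g)$ for continuous compactly supported $g$. By (a) and (c), for large $r$,
$$\limsup_m\pi_m\big(|\varphi|\mathbf 1\{|x|>r\}\big)\lesssim\pi\big(\varphi^*\mathbf 1\{|x|>r-1\}\big).$$
The right side tends to zero as $r\to\infty$. ∎

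We record two by-products. Since $\lambda(\bar\theta_t)\le\Lambda(Y_t)$ on $\mathcal G$, part (c) gives
$$\sum_{j<m}\delta_{j+1}\lambda_j^3=O(T_m)\quad\text{almost surely on }\mathcal R .\tag{8}$$
Next, split a continuous $f\ge0$ into a compactly supported part and a part vanishing on $2K$. Bounded convergence for the first part and (b) for the second give
$$\limsup_t\,t^{-1}\mathbf E\Big[\mathbf 1_{\mathcal G}\int_{t_0}^tf(Y_s)\,ds\Big]\lesssim\pi(f).\tag{9}$$

Divergence does occur with positive probability for some targets, such as $\pi\propto e^{-x^4}$, because the Euler step overshoots. It can be dealt with in three ways. The second is in the spirit of the reinitialisation schemes of stochastic approximation (Andrieu et al., 2005).

**Theorem 7 (Removing divergence).** *Let Assumption 1 hold.*

*(i) Under Assumption 2, for fixed $\theta_0$ and $c$, we have $\mathbf P(\mathcal R)\to1$ as $\delta_1\to0$, uniformly over sequences with $\delta_m\le cm^{-\alpha}$.*

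*(ii) Modify (1) as follows. Whenever no iterate $\theta_j$ with $T_m/3\le T_j\le T_m$ lies within distance one of $\theta_0$, replace $\theta_m$ by $\theta_0$. Under Assumption 2 there are almost surely finitely many restarts, and the convergence in Theorem 6 holds with probability one.*

*(iii) Suppose that $|\nabla b|$, $|\nabla^2b|$ and $\mathbf E|H(\cdot,\mathcal U)|^8$ are bounded by $L$. There is $c_0=c_0(d,L)>0$ such that, if $\delta_m\le c_0m^{-1/3}$ for large $m$, then (F) holds and $\mathbf P(\mathcal R)=1$ for the unmodified algorithm.*

**Proof.** (i) Start the clock at $t_0=\delta_1^{-1/\beta}$. Then (3) holds with $\kappa$ depending only on $c$ and $\alpha$. Since $\mathcal G\subset\mathcal R$ up to a null set, Proposition 5 concludes.

(ii) Apply Proposition 5 after a restart, with $K$ the ball of radius $1/2$ around $\theta_0$. On $\mathcal G$, if $T_m\in[S_i,S_{i+1})$, the iterate $\bar\theta_{S_i}$ lies within distance one of $\theta_0$. Its time is at least $S_i-1\ge T_m/3$, so there is no further restart.

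Every late restart is thus the last one with conditional probability at least $1/2$. After the last restart, the chain agrees with an ordinary SGLD chain that returns infinitely often to a ball. Theorem 6 applies to each of these countably many chains.

(iii) Here $\Lambda_8\lesssim1+|b|$. Integrating $|b|^r\pi=\frac12|b|^{r-2}b\cdot\nabla\pi$ by parts against a squared cut-off gives $\pi(|b|^r)\lesssim\pi(|b|^{r-2})$ for even $r$. Hence (F) holds.

Construct $Y$ from a late deterministic index. The variable $\xi$ in Lemma 3 now has $L^4$ norm $O(\delta^{3/2})$, so (6) holds with $\lambda_m$ replaced by a constant. Since $\sum\delta_m^5<\infty$, the Robbins–Siegmund theorem gives $e_m\to0$. Also $w_m:=\sup_{T_m\le t\le T_{m+1}}|\Delta W_t|\to0$. The global bounds give
$$|u_t|\lesssim|e_m|+\delta_{m+1}(|b(\theta_m)|+w_m)+w_m^2,\qquad |Y_t-\theta_m|\lesssim|e_m|+w_m+\delta_{m+1}|b(Y_t)| .$$
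By the second inequality, it suffices to show that $Y$ visits the unit ball $K$ at arbitrarily late times.

The function $U=-\log\pi$ is bounded below, because it has a Lipschitz gradient and $e^{-U}$ is integrable. For small steps,
$$\mathbf E[U(\theta_{m+1})\mid\theta_m]\le U(\theta_m)-\delta_{m+1}|b(\theta_m)|^2+C\delta_{m+1}.$$
Condition on $\mathcal F_{T_j}$ for a large $j$. Multiply this inequality by $\delta_{m+1}^2$ and sum by parts. Using also $\mathbf E|e_{m+1}|^2\le(1-\delta_{m+1})\mathbf E|e_m|^2+C\delta_{m+1}^3$, we obtain
$$\mathbf E\int_{T_j}^{T_m}|u_t|^2dt\le O(1)+C\sum_{i\le m}\delta_i^3\le O(1)+2Cc_0^3\log T_m,\qquad C=C(d,L).$$
The last step uses $\delta_i^2T_i\le2c_0^3$ for large $i$.

Stop $Y$ when this energy reaches $a=\frac12\log T_m$. The unperturbed diffusion hits $K$ in mean time at most $G_{\mathbf 1_K}1(Y_{T_j})$, which is finite by (16) and the sentence following it. By Girsanov's theorem and the Cauchy–Schwarz and Markov inequalities, $Y$ avoids $K$ on $[T_j,T_m]$ with conditional probability at most
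$$O\big((e^a/T_m)^{1/2}\big)+4Cc_0^3+o(1).$$
For small $c_0$, the conditional probability of never visiting $K$ after $T_j$ is thus at most $1/2$, for every large $j$. Lévy's zero-one law concludes. ∎

## 5. Fluctuations, Bias and Central Limit Theorem

Let $\varphi\in C^2$ be such that $\varphi$, $\mathcal A\varphi$ and $(\nabla\varphi)^*$ belong to $L^2(\pi)$, and set $\bar\varphi=\varphi-\pi(\varphi)$. We assume the Kipnis–Varadhan condition
$$\pi(\bar\varphi g)^2\lesssim\pi(|\nabla g|^2),\qquad g\in C_c^\infty .\tag{10}$$
It says exactly that the ergodic average of $\varphi$ along the exact diffusion has finite asymptotic variance. A Poincaré inequality implies it, but is not needed.

**Lemma 8.** *The Poisson equation $\mathcal Ah=\bar\varphi$ has a solution $h\in C^2$ for which there are $h_n\in C_c^\infty$ such that $g_n=h-h_n$ satisfies*
$$\pi\big(|\nabla g_n|^2+|\mathcal Ag_n|^2+|\nabla\mathcal Ag_n|^2+|\mathcal A^2g_n|^2+\Lambda^{-1}|\nabla^2g_n|^2\big)\to0 .$$

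The proof is in Appendix C. Define
$$\sigma^2(h)=\pi(|\nabla h|^2),\qquad\mu(h)=\tfrac18\,\pi\big(\langle\nabla^2\log\pi-\Sigma,\nabla^2h\rangle\big).$$
Since $\pi(\Lambda^5)<\infty$, both quantities are finite, and they are the limits of $\sigma^2(h_n)$ and $\mu(h_n)$.

**Theorem 9 (Fluctuations).** *Let Assumptions 1 and 2 hold, let $\Sigma$ be continuous, and let $\varphi$ be as above. The following limits hold conditionally on any event $E\subset\mathcal R$ of positive probability.*

- *In case (F), if $\mathbb B_m\to\mathbb B_\infty\in[0,\infty)$, then*
$$T_m^{1/2}\{\pi_m(\varphi)-\pi(\varphi)\}\Rightarrow\mathrm N\big(\mathbb B_\infty\,\mu(h),\,\sigma^2(h)\big).$$
- *In case (S), if $\delta_m\asymp m^{-\alpha}$, then in probability*
$$\frac{\pi_m(\varphi)-\pi(\varphi)}{T_m^{-1}\sum_{j\le m}\delta_j^2}\to\mu(h).$$

*In the settings of Theorem 7(ii) and (iii), they hold without conditioning.*

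**Proof.** **Compactly supported solutions.** Suppose first that $\bar\varphi=\mathcal Ag$ with $g\in C_c^\infty$. Here we follow Teh et al. Summing (2) gives
$$\sum_{j<m}\delta_{j+1}\mathcal Ag(\theta_j)=-\sum_{j<m}\delta_{j+1}^{1/2}\nabla g(\theta_j)\cdot\eta_{j+1}-\sum_{j<m}\delta_{j+1}^2\mathcal A_1g(\theta_j)+M_m+O\Big(1+\sum_{j<m}\delta_{j+1}^3\lambda_j^3\Big).$$
Here $M$ is a martingale with bracket $O(\sum_{j<m}\delta_{j+1}^2\lambda_j^2)$. By (3) and (8), on $\mathcal R$ this bracket is $o(T_m)$ and the last term is $o(T_m^{1-\beta})$. Both are negligible, since the normalising sequence in the theorem is of order $T_m^{1-\beta}$ in either case.

The bracket of the first sum, divided by $T_m$, tends to $\sigma^2(g)\mathbf 1_{\mathcal R}$. This follows from Theorem 6 on $\mathcal R$, and from the compact support of $g$ off $\mathcal R$. The Lindeberg condition holds because $\nabla g$ is bounded. The martingale CLT (Hall and Heyde, 1980, Corollary 3.1) gives stable convergence, and hence the limit $\mathrm N(0,\sigma^2(g))$ conditionally on $E$.

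By Theorem 6 and summation by parts,
$$\sum_{j<m}\delta_{j+1}^2\mathcal A_1g(\theta_j)=\{\pi(\mathcal A_1g)+o(1)\}\sum_{j\le m}\delta_j^2+O(1).$$
A direct computation gives
$$\mathcal A_1g=\tfrac12\mathcal A^2g-\tfrac12\mathcal Ab\cdot\nabla g-\tfrac12\langle\nabla b,\nabla^2g\rangle+\tfrac18\langle\Sigma,\nabla^2g\rangle .$$
Since $\pi(\mathcal A^2g)=0$ and $\pi(\mathcal Ab\cdot\nabla g)=-\frac12\pi(\langle\nabla b,\nabla^2g\rangle)$, we get $\pi(\mathcal A_1g)=-\mu(g)$. This proves the theorem for $\mathcal Ag$.

**Approximation.** Let $g=h-h_n$ and $\psi=\mathcal Ag$. For $\rho\in(0,1)$ put
$$f(x)=|\nabla g(x)|+|\mathcal A\psi(x)|+\sup_{|y-x|\le\rho}|\nabla\psi(y)| .$$
By Lemma 8 and dominated convergence, $\pi(f^2)$ is as small as we wish if $n$ is large and then $\rho$ is small. In view of the first part and of the reduction in Theorem 6, it suffices to show that for every $a>0$,
$$\limsup_m\mathbf P\Big(\mathcal G,\ \Big|\sum_{j<m}\delta_{j+1}\psi(\theta_j)\Big|>aT_m^{1-\beta}\Big)\lesssim\frac{\pi(f^2)^{1/2}}a .\tag{11}$$

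Write $T=T_m$. Let $S$ be the start of the tour containing $T$, and let $t^+$ be the first grid time after $t$. Itô's formula gives the exact decomposition
$$\begin{aligned}\sum_{j<m}\delta_{j+1}\psi(\theta_j)={}&\sum_{j<m}\delta_{j+1}\{\psi(\theta_j)-\psi(Y_{T_j})\}-\int_{t_0}^T(t^+-t)\,d\psi(Y_t)\\&-\int_{t_0}^S\nabla g(Y_t)\cdot(dW_t+u_t\,dt)+g(Y_S)-g(Y_{t_0})+\int_S^T\psi(Y_t)\,dt .\end{aligned}$$
The last three terms are bounded in probability on $\mathcal G$, by Proposition 5(d) and because $Y_S\in K$.

By (3) and Proposition 5(a), the first sum and the remaining finite-variation terms are bounded by
$$O(1)+C\int_{t_0}^Tt^{-\beta}(1+R_t)f(Y_t)\,dt .$$
Apply the Cauchy–Schwarz inequality with Proposition 5(b) and (9), and integrate by parts. The expectation of this integral on $\mathcal G$ is at most $CT^{1-\beta}\{\pi(f^2)^{1/2}+o(1)\}$.

The two stochastic integrals have brackets at most $\int_{t_0}^Tf(Y_t)^2dt$. Stop them when this quantity reaches $aT\pi(f^2)^{1/2}$. Doob's inequality and (9) show that, on $\mathcal G$, their suprema exceed $aT^{1/2}/4$ with probability at most $C\pi(f^2)^{1/2}/a+o(1)$. This proves (11).

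**Restarts.** For the algorithm of Theorem 7(ii), apply the result to the chain issued from $\theta_0$ at step $j$. Take for $E$ the event that the last restart occurs at $j$, with $j=0$ if there is none, and sum over $j$. ∎

## 6. Sharpness: A Model with Two Observations

Consider a scalar parameter with prior proportional to $e^{-\Phi}$ and two observations with log-likelihoods $\sin x$ and $\sin2x$. This is a von Mises regression with covariates $1$ and $2$. One observation is drawn at each step. With $V(x)=-\sin x-\sin2x$, we have
$$\pi\propto e^{-V-\Phi},\qquad H=\pm(\cos x-2\cos2x),\qquad\Sigma=(\cos x-2\cos2x)^2 .$$
The noise is stronger on one side of each well than on the other, which creates a net current of order $\delta$. This is the ratchet effect of Büttiker (1987) and Landauer (1988).

**Theorem 10 (Sharpness).** *Let Assumption 1 hold, with $\limsup_m m^\alpha\delta_m=\infty$. Suppose either that $q=1$ and $\alpha=1/3$, or that $0<q<1$ and $0<\alpha<q/(1+2q)$. Then there is a prior for which every $\Lambda_p$ is bounded, $\int\pi^q<\infty$ and $\mathbf P(\mathcal R)=1$, but almost surely $\pi_m$ does not converge weakly to $\pi$.*

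**Proof.** **The ratchet inequality.** Let $\mathcal A^V$ and $\mathcal A_1^V$ be the operators corresponding to $\Phi=0$, and let $s'=e^V$. Then
$$e^{-V}\mathcal A_1^Vs=\tfrac18(\Sigma V'+V'V''+V''').$$
The mean of the right side over a period is $1/16$. Hence there are a constant $c>0$ and a smooth periodic $\chi$ with $\mathcal A^V\chi=c-\mathcal A_1^Vs$.

Suppose $|\Phi'|\le1$. Let $F$ be smooth, with $|F^{(i)}|\lesssim\bar F$ for $0\le i\le6$, where $\log\bar F$ is Lipschitz. Put $\Psi'=e^VF$ and $\Psi_\delta=\Psi+\delta\chi F$. Since $b$ and $H$ are bounded, (2) holds for $\Psi_\delta$ with remainder $O(\delta^3\bar F)$. Collecting terms gives
$$\frac{\mathbf E\Psi_\delta(\theta')-\Psi_\delta(x)}\delta=\frac{e^V}2(F'-\Phi'F)+c\delta F+O\Big(\delta|\Phi'F|+\delta\sum_{i=1}^3|F^{(i)}|+\delta^2\bar F\Big).\tag{12}$$

**Time windows.** Let $n_i$ be the number of step-sizes in $(2^{-i-1},2^{-i}]$. The sequence $n_i2^{-i/\alpha}$ is unbounded, since otherwise $\delta_m\lesssim m^{-\alpha}$.

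Consider an index $i$ at which this sequence reaches a new maximum. These $n_i$ steps last at least $n_i2^{-i}/2$. All earlier steps together last at most $n_i2^{-i}/3+O(1)$, because $1/\alpha\ge3$.

We can therefore select windows $J_j$ of consecutive steps with sizes in $(\epsilon_j/2,\epsilon_j]$, with the following properties. The duration $|J_j|$ is at least half the time elapsed at the end of $J_j$, and
$$\epsilon_j^2|J_j|/M_j\to\infty,\qquad\text{where }M_j=2^j\epsilon_j^{3-1/\alpha}.\tag{13}$$
At each stage $\epsilon_j$ may be taken as small as we like.

**The prior.** Fix a small slope $\rho>0$. Let $\Phi'=-\rho$ on $(-\infty,-1]$. On $[1,\infty)$ let $\Phi'=\rho$, except on plateaus $[x_j,\,x_j+C_1\epsilon_j^{-1}\log M_j]$ where $\Phi'=0$. The pieces of $\Phi'$ are joined by $\rho$ times fixed smooth profiles.

Choose $x_j$ so that $e^{\Phi(x_j)}=M_j/\epsilon_j$. Taking $\epsilon_j$ small ensures that $x_j\le1/\epsilon_j$ and $\Phi(x_j)\ge\rho x_j/2$.

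The $j$th plateau contributes $O(\epsilon_j^{q-1}M_j^{-q}\log M_j)$ to $\int e^{-q\Phi}$. This is summable: for $q=1$ because $M_j=2^j$, and for $q<1$ because $q(1/\alpha-3)>1-q$. The sloping parts contribute a finite amount. Hence $\int\pi^q<\infty$.

**Inconsistency.** Fix a small $\gamma>0$. For $C_1$ large there is a smooth $\omega_j\ge0$, equal to $1$ near $0$ and to $0$ beyond $C_1\log M_j$, such that
$$\int_0^\infty\omega_j\lesssim1,\qquad|\omega_j^{(i)}|\le\gamma\,\omega_j+CM_j^{-2}\quad(1\le i\le6).$$
To obtain it, take a slowly decaying exponential, flattened at $0$, and cut it off once it falls below $M_j^{-2}$.

Set $F=e^\Phi w$, where $w$ is as follows. It increases smoothly from $0$ to $1$ on $[-2,2]$, with $w'>0$ on $[-1,1]$. It equals $1$ on $[2,x_j]$, and $\omega_j(\epsilon_j(x-x_j))$ afterwards. We apply (12) with $\bar F=F+1$ and $\delta\in(\epsilon_j/2,\epsilon_j]$.

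- On $(-\infty,2]$ the first term equals $\frac12e^{V+\Phi}w'$, and the others are $O(\epsilon_j)$.
- On $[2,x_j]$ the first term vanishes. For small $\rho$, the term $c\delta F$ absorbs the errors up to $O(\epsilon_j^2)$.
- Beyond $x_j$ we have $\Phi'F=0$ and $|F^{(i)}|\le\gamma\epsilon_jF+C/M_j$. For small $\gamma$, the term $c\delta F$ absorbs all others up to $O(1/M_j+\epsilon_j^2)$.

So (12) is at least $c'\mathbf 1_{[-1,1]}(x)-o(1)$, uniformly in $x$, for some $c'>0$.

Now sum over the window. The oscillation of $\Psi$ is $O(\int F)=O(M_j/\epsilon_j^2)$. The terms $\delta_m\chi F$ and their changes with $m$ contribute $O(M_j)$, because the steps are monotone. By (13), the expected fraction of $J_j$ spent in $[-1,1]$ tends to zero. Along a subsequence, the fraction tends to zero almost surely.

Let $\varphi\ge0$ be continuous, non-zero and supported in $[-1,1]$. Along this subsequence, $\pi_m(\varphi)$ at the end of the window is at most half its value at the start, plus $o(1)$. It cannot converge to $\pi(\varphi)>0$.

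**Absence of divergence.** Take $\bar F=e^{\Phi-\rho|x|/2}$, and a smooth $F$ equal to $\operatorname{sign}(x)\bar F$ for $|x|\ge2$. Since $\bar F(x_j)\ge1$, we have $\Psi(x)\to\infty$ as $|x|\to\infty$. For $|x|\ge2$ and small $\delta$,
$$\mathbf E\Psi(\theta')-\Psi(x)=-\tfrac14\rho\,\delta\, e^V\bar F+O(\delta^2\bar F)\le0 .$$
So $\Psi(\theta_m)$, started at any late index and stopped on entering $[-2,2]$, is a supermartingale bounded below. It cannot tend to infinity, and hence $\mathbf P(\mathcal R)=1$. ∎

Theorems 6 and 10 together characterise the schedules that are safe for all targets. Under Assumption 1, non-divergent runs are almost surely consistent for every model with $\pi(\Lambda_8^9)<\infty$ if and only if $\delta_m=O(m^{-1/3})$, that is, if and only if $\mathbb B_m$ is bounded.

## 7. Conclusion

The law of large numbers and the CLT for SGLD do not need a drift condition. What replaces it is a relation between the step-sizes and the concentration of the posterior, with critical exponent $q/(1+2q)$ for the class $\int\pi^q<\infty$. The schedule $m^{-1/3}$, which Teh et al. recommended for its rate, is also the slowest one that is safe without any information on the tails.

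We have not decided the boundary case $\alpha=q/(1+2q)$ when $q<1$. Nor do we know whether the constant in Theorem 7(iii) has to be small.

## Appendix A. Proof of Lemma 4

By monotone convergence we may take $f$ bounded and kill all processes on leaving a large ball $D$ containing every $5B_i$.

**A local inequality.** Let $G$ be the Dirichlet Green operator on $D$ of $L=\frac12\Delta+\tilde b\cdot\nabla-c$, where $\tilde b$ is bounded and measurable. Let $B$ be a ball of radius $\ell$, with $5B\subset D$ and $|\tilde b|\le2/\ell$ on $5B$. We claim that $v=Gf$ satisfies
$$G(\mathbf 1_B|\nabla v|)\le C_d\,\ell\,v\quad\text{on }D .\tag{14}$$
By scaling, take $\ell=1$. Since $v$ is excessive, the strong Markov property reduces (14) to points $x\in\bar B$. All constants below depend only on $d$.

Let $G^0$ be the Green function of $L$ on $5B$. Let $\Gamma(y,z)$ equal $|y-z|^{2-d}$ if $d\ge3$, $\log(20/|y-z|)$ if $d=2$, and $1$ if $d=1$. The classical bounds for bounded lower-order coefficients (Aronson, 1968; Cranston and Zhao, 1987) give
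$$G^0\lesssim\Gamma\ \text{ on }5B,\qquad G^0\gtrsim\Gamma\ \text{ on }4B .$$
Decompose a path at its successive returns to $\partial(2B)$ after exits from $5B$. Since $G^0\asymp1$ on $\partial(2B)\times B$, there is a number $\vartheta=\vartheta(x)\ge0$ with
$$G(x,y)-G^0(x,y)\asymp\vartheta,\qquad y\in B .\tag{15}$$
We bound the contributions of these two parts of $G$ separately.

*The part $G^0$.* Write $v=G^0(f\mathbf 1_{3B})+v_0$, where $v_0\ge0$ and $Lv_0=0$ on $3B$. Harnack's inequality and interior gradient estimates give $|\nabla v_0|\lesssim v(x)$ on $B$.

For $y\in B$, the same gradient estimates give $|\nabla_yG^0(y,z)|\lesssim\Gamma(y,z)/|y-z|$ if $d\ge2$. This gradient is bounded if $d=1$. Consequently, for $z\in3B$,
$$\int_BG^0(x,y)\,|\nabla_yG^0(y,z)|\,dy\lesssim\Gamma(x,z)\lesssim G^0(x,z).$$
For $d\le2$ the integral is bounded. For $d\ge3$, use
$$|x-y|^{2-d}|y-z|^{1-d}\lesssim|x-z|^{2-d}\big(|x-y|^{1-d}+|y-z|^{1-d}\big).$$
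Integrating against $f(z)$ yields $G^0(\mathbf 1_B|\nabla v|)(x)\lesssim v(x)$.

*The part $\vartheta$.* This number can be arbitrarily large, and we use the truncation method of Boccardo and Gallouët (1989). For continuous integrable $\psi\ge0$, let $P(r)=\int_0^\infty\min(r,t)\psi(t)dt$. Then $P'\ge0$, $P''=-\psi$ and $rP'(r)\le P(r)$. It follows that $L(P(v))\le-\frac12\psi(v)|\nabla v|^2$. Applying $G$ and using (15),
$$\vartheta\int_B\psi(v)|\nabla v|^2\lesssim P(v(x))\le v(x)\int\psi .$$
Let $\omega=\int_B|\nabla v|$, which we may assume positive, and let $\bar v$ be the mean of $v$ on $B$. Choose
$$\psi(t)=(1+|t-\bar v|/\omega)^{-1-1/d}.$$
Then $\int\psi\lesssim\omega$. The $L^1$ Sobolev–Poincaré inequality gives $\int_B1/\psi(v)\lesssim1$. By the Cauchy–Schwarz inequality,
$$\vartheta\omega^2\le\vartheta\int_B\psi(v)|\nabla v|^2\int_B\frac1{\psi(v)}\lesssim v(x)\,\omega .$$
So $\vartheta\omega\lesssim v(x)$, which completes the proof of (14).

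**Reduction to a Markov perturbation.** Let $\mathfrak m$ be the expected occupation measure of $Z$ before $\sigma$ and before its exit from $D$. Let $\bar a$ be the density, with respect to $\mathfrak m$, of the same measure weighted by $a_t$. We may take $|\bar a|\le\gamma\mathbf 1_{\bigcup B_i}$.

For $s\in[0,1]$, let $G^{(s)}$ be the Green operator of $\mathcal A+s\bar a\cdot\nabla-c$ on $D$, and let $v^{(s)}=G^{(s)}f$. These functions belong to $W^{2,r}(D)$ for every finite $r$. The Itô–Krylov formula (Krylov, 1980, Section 2.10), applied to $v^{(1)}(Z)$, gives
$$\mathfrak m(f)=\mathbf E\,v^{(1)}(Z_0).$$
By the resolvent identity and (14),
$$\partial_sv^{(s)}=G^{(s)}(\bar a\cdot\nabla v^{(s)})\le C_d\gamma\ell N\,v^{(s)} .$$
Thus $v^{(1)}\le e^{C_d\gamma\ell N}v^{(0)}\le e^{C_d\gamma\ell N}G_cf$. ∎

## Appendix B. Proof of Proposition 5

**One tour of a perturbed diffusion.** Let $Z$ be as in Lemma 4, with $\gamma\ell N$ bounded by a fixed constant and $Z_0\in K$. Let $I(f)$ be the integral of $f(Z)$ up to the first Poisson time at which $Z\in K$.

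By reversibility, $\pi(\mathbf 1_KG_{\mathbf 1_K}f)=\pi(fG_{\mathbf 1_K}\mathbf 1_K)\le\pi(f)$. We use Harnack's inequality with a source term (Gilbarg and Trudinger, 2001, Theorems 8.17 and 8.18), on bounded domains increasing to $\mathbb R^d$. It gives
$$\sup_KG_{\mathbf 1_K}f\lesssim\inf_KG_{\mathbf 1_K}f+\sup_{2K}f\lesssim\|f\|_K .\tag{16}$$
The same argument on larger balls shows that $G_{\mathbf 1_K}f$ is locally bounded when $\pi(f)<\infty$. By Lemma 4, $\mathbf EI(f)\lesssim\|f\|_K$.

Now let $f\in L^s(\pi)$ with $s>1$, and let $a$ be large. Mark the path, using independent randomness, at rate $c=\min(f/a,1)$. For the unperturbed diffusion, the probabilities of at least one and at least two marks during the tour are
$$v_1=G_{\mathbf 1_K+c}\,c,\qquad v_2=G_{\mathbf 1_K+c}(cv_1).$$
Apply Lemma 4 after the first mark and again before it. This gives
$$\mathbf P(I(c)>1)\lesssim\mathbf P(\text{at least two marks})\lesssim\sup_Kv_2 .$$
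Since $v_1\le a^{-1}G_{\mathbf 1_K}f$, we have $cv_1\le C_fa^{-2}$ on $2K$. For a fixed $x_0\in K$, Harnack's inequality yields
$$\sup_Kv_2\lesssim v_2(x_0)+C_fa^{-2}\le\mathbf E_{x_0}\min\{1,I(f)^2/a^2\}+C_fa^{-2}.$$
The last expectation refers to the unperturbed diffusion. Its integral in $a$ is at most $2G_{\mathbf 1_K}f(x_0)<\infty$.

Finally, $I(f)=aI(c)+I((f-a)_+)$, and Markov's inequality gives $\mathbf P(I((f-a)_+)>a)\le C_fa^{-s}$. So there is a bounded, non-increasing, integrable function $Q_f$, independent of the perturbation and of $Z_0$, with
$$\mathbf EI(f)\lesssim\|f\|_K,\qquad\mathbf P(I(f)\ge a)\le Q_f(a).\tag{17}$$
Only the second bound requires $f\in L^{1+}(\pi)$.

**Splitting the perturbation.** We write $u=u^{\rm in}+u^{\rm out}$. In case (F), take $u^{\rm in}=0$.

In case (S), consider a tour with $S_i\in[n,2n)$, where $n$ is a power of two. On this tour set
$$\Omega_n=\{\pi\ge n^{-\nu},\ \Lambda\le n^\varepsilon\},\qquad u_t^{\rm in}=u_t\,\mathbf 1\{R_t\le n^\varepsilon,\ Y_t\in\Omega_n\}.$$
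Cover $\Omega_n$ by balls of radius $\ell=n^{-\varepsilon}/5$ centred on a maximal $\ell$-separated subset. We have $|b|\le1/\ell$ on their five-fold dilations, and $\pi\gtrsim n^{-\nu}$ on each ball. Since $\int\pi^q<\infty$, their number satisfies $N\lesssim n^{\nu q+d\varepsilon}=n^\beta$. Also $|u^{\rm in}|\le\gamma:=n^{\varepsilon-\beta}$. Thus $\gamma\ell N\lesssim1$.

**The good event.** During the $i$th tour, put $M_t=\int_{S_i}^tu^{\rm out}_s\cdot dW_s$. Let $\tau$ be the first time $t$ at which one of the following *failures* occurs.

1. One of $|e_m|$, $\delta_{m+1}\lambda_m$ and $|\Delta W_t|$ is at least $1/16$, where $T_m\le t<T_{m+1}$.
2. $\int_{S_i}^t\Lambda(Y_s)^pds\ge S_i$.
3. $|M_t|+\langle M\rangle_t\ge1$.

We take $\mathcal G=\{\tau=\infty\}$. Since $\Lambda\ge1$, the $i$th tour lasts at most $S_i$ before $\tau$.

Let $I_i(f)$ be the integral of $f(Y)$ over the part of the $i$th tour that precedes $\tau$. On this interval, the Girsanov density $\exp(-M-\frac12\langle M\rangle)$ is at least $e^{-1}$. It removes $u^{\rm out}$ and does not change the rate of the Poisson process. Continuing $Y$ without perturbation after $\tau$, we are in the situation of the first step. Hence, after enlarging the constants, (17) holds for $I_i(f)$ conditionally on $\mathcal F_{S_i}$.

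On average, at most $1+t-t_0$ tours begin by time $t$. Therefore
$$\mathbf E\int_{t_0}^{t\wedge\tau}f(Y_s)\,ds\lesssim t\,\|f\|_K .\tag{18}$$

**Energy of the perturbation.** Suppose that $m\ge1$, $T_m\le\tau$ and $|e_m|\le1/16$. By Lemma 3, $|Y_t-\theta_m|<3/4$ on $[T_{m-1},T_m]$. As the steps are non-increasing,
$$\delta_{m+1}\lambda_m^p\le\int_{T_{m-1}}^{T_m}\Lambda(Y_t)^p\,dt .\tag{19}$$

Let $w_m\ge0$ be adapted weights such that $\tilde w_m=w_mT_m^{\beta k}$ satisfies $\tilde w_{m+1}\le(1+\delta_{m+1})\tilde w_m$. Multiply (6) by $(1+\delta_{m+1})\tilde w_m\mathbf 1\{T_m<\tau\}$ and telescope. Using $e_0=0$ and (3), we obtain
$$\mathbf E\sum_{T_m<\tau}\delta_{m+1}\tilde w_m|e_m|^k\lesssim\mathbf E\sum_{T_m<\tau}\delta_{m+1}w_m\lambda_m^p .$$
Before $\tau$, inequality (7) and Young's inequality give
$$R_t^{p/3}\lesssim(T_m^\beta|e_m|)^k+\lambda_m^p\big(1+|\Delta W_t|^2/\delta_{m+1}\big)^{p/3}.$$
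It follows that
$$\mathbf E\sum_mw_m\int_{T_m\wedge\tau}^{T_{m+1}\wedge\tau}R_t^{p/3}dt\lesssim\mathbf E\sum_{T_m<\tau}\delta_{m+1}w_m\lambda_m^p .\tag{20}$$
With $w_m=\mathbf 1\{T_m<t\}$, the bounds (18)–(20) yield
$$\mathbf E\int_{t_0}^{t\wedge\tau}R_s^{p/3}ds\lesssim t .\tag{21}$$
Since $p/3\ge2$, the bounds (18) and (21) prove (b).

**The first failure is unlikely.** For $|e_m|$, use (6) and optional stopping. For the other two quantities, use $\mathbf 1\{\delta\lambda\ge1/16\}\lesssim\delta^{k+1}\lambda^p$ and $\mathbf P(\sup|\Delta W|\ge1/16)\lesssim\delta^{k+1}$. By (3), (18) and (19), the total probability is at most a constant times
$$t_0^{1-\beta k}+\mathbf E\int_{t_0}^\tau t^{-\beta k}\Lambda(Y_t)^p\,dt\lesssim t_0^{1-\beta k}.$$

The same estimate shows that $\sum_m\delta_{m+1}^{k+1}\lambda_m^p<\infty$ almost surely on $\mathcal G$. On this event, $\delta_{m+1}\lambda_m$ and the Brownian oscillations over a step tend to zero. By (6) and the Robbins–Siegmund theorem, $|e_m|$ converges and $\sum_m\delta_{m+1}|e_m|^k<\infty$, so $e_m\to0$. This proves (a).

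**The second failure is unlikely.** Let $Q=Q_{\Lambda^p}$, which exists because $\Lambda^p\in L^{1+}(\pi)$. The $S_i$ with $i\ge1$ are points of a unit Poisson process. So the probability is at most $Q(t_0)+\int_{t_0}^\infty Q$, which tends to zero.

**The third failure is unlikely in case (S).** By Doob's and Markov's inequalities, its probability is $\lesssim\mathbf E\int_{t_0}^\tau|u_t^{\rm out}|^2dt$. On a tour begun in $[n,2n)$ and before $\tau$, we have $t\le4n$ and
$$|u_t^{\rm out}|^2\le n^{-2\beta}\Big\{n^{-\varepsilon(p/3-2)}R_t^{p/3}+n^{-\varepsilon(p-2)}\Lambda(Y_t)^p+n^{2\varepsilon}\mathbf 1\{\pi(Y_t)<n^{-\nu}\}\Big\}.$$
The set $\{\pi<n^{-\nu}\}$ has mass at most $n^{-\nu(1-q)}\int\pi^q$, and it misses $2K$ for large $n$. By (18) and (21), these tours contribute
$$\lesssim n^{-1}+n^{1-2\beta+2\varepsilon-\nu(1-q)} .$$
By (4), the sum over powers of two $n>t_0/2$ tends to zero.

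**The third failure is unlikely in case (F).** The total energy may now be infinite, so we use a higher moment on each tour. By the Burkholder–Davis–Gundy inequality, the probability is $\lesssim\sum_i\mathbf E\,\mathcal E_i^{4/3}$. Here $\mathcal E_i$ is the integral of $|u|^2$ over the $i$th tour before $\tau$.

Let $D_t=1+t-S_i$ on this tour. Since the tour lasts at most $S_i$, Hölder's inequality gives
$$\mathcal E_i^{4/3}\le\Big(\int D_t^{-1/2}dt\Big)^{1/3}\int D_t^{1/6}|u_t|^{8/3}dt\lesssim\int t^{-7/6}D_t^{1/6}R_t^{8/3}\,dt .$$
The process $D_t\ge1$ increases at unit rate and jumps only downwards. For large $t_0$, the weights $w_m=T_m^{-7/6}D_{T_m}^{1/6}$ are therefore admissible in (20). With (19), we obtain
$$\sum_i\mathbf E\,\mathcal E_i^{4/3}\lesssim t_0^{-7/6}+\mathbf E\sum_{S_i<\tau}S_i^{-7/6}\{1+I_i(\Lambda^8)\}^{7/6}.$$
Since $I_i(\Lambda^8)\le S_i$, the tail bound in (17) shows that this is $\lesssim\Xi(t_0)+\int_{t_0}^\infty\Xi$, where
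$$\Xi(t)=t^{-7/6}\Big\{1+\int_0^t(1+a)^{1/6}Q(a)\,da\Big\}.$$
We have $\Xi(t)\to0$. By Fubini's theorem, $\int_1^\infty\Xi\lesssim1+\int Q<\infty$. So this probability tends to zero as well, and $\mathbf P(\mathcal G)\to1$.

**Proof of (c).** Since $Q_f$ is integrable, $I_i(f)\le i$ eventually, and $\sum_i i^{-2}\mathbf E(I_i(f)\wedge i)^2<\infty$. The martingale law of large numbers and (17) give
$$\limsup_n n^{-1}\sum_{i\le n}I_i(f)\lesssim\|f\|_K .$$
The number of tours begun by time $t$ is almost surely at most $t(1+o(1))$, and (c) follows.

**Proof of (d).** A tour that starts at $t-s$ and contains $t$ satisfies $I_i(1+f)\ge s$. On $\mathcal G$, the integral in (d) therefore exceeds $a$ with probability at most
$$Q_{1+f}(a)+\int_0^\infty Q_{1+f}(a\vee s)\,ds .$$
This tends to zero as $a\to\infty$, uniformly in $t$. ∎

## Appendix C. Proof of Lemma 8

Multiplication by $\sqrt\pi$ turns $-2\mathcal A$ into a non-negative Schrödinger operator with smooth potential. All powers of such an operator are essentially self-adjoint on $C_c^\infty$ (Chernoff, 1973). Thus $\bar\varphi$ lies in the domain of $\mathcal A$ in $L^2(\pi)$, and $C_c^\infty$ is a core for $\mathcal A^2$. On the domain of $\mathcal A$ we have $\pi(|\nabla g|^2)=-2\pi(g\mathcal Ag)$.

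Condition (10) says that $r\mapsto1/r$ is integrable for the spectral measure of $\bar\varphi$ under $-\mathcal A$. Put $h^{(\epsilon)}=-(\epsilon-\mathcal A)^{-1}\bar\varphi$. As $\epsilon\to0$, the spectral theorem shows that $\nabla h^{(\epsilon)}$ is Cauchy in $L^2(\pi)$. It also shows that $\mathcal Ah^{(\epsilon)}\to\bar\varphi$ in the graph norm of $\mathcal A$.

By the core property, there are $h_n\in C_c^\infty$ with these same two properties. Up to additive constants, $h_n$ converges in $H^1_{\rm loc}$ to a solution $h$ of $\mathcal Ah=\bar\varphi$. Elliptic regularity gives $h\in C^2$.

It remains to treat the Hessian. The function
$$w(x)=\inf_y\{(1+|\nabla b(y)|)^{-1/2}+|x-y|\}$$
is 1-Lipschitz, with $\Lambda^{-1/2}\le w\le1$ and $w^2|\nabla b|\le1$. For $g\in C_c^\infty$, Bochner's identity reads
$$\mathcal A|\nabla g|^2=2\nabla g\cdot\nabla\mathcal Ag+|\nabla^2g|^2-2\nabla g\cdot(\nabla b)\nabla g .$$
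Multiply by $w^2$, integrate against $\pi$, and integrate by parts in the first two terms. Young's inequality gives
$$\pi(w^2|\nabla^2g|^2)\lesssim\pi(|\mathcal Ag|^2)+\pi(|\nabla g|^2).$$
Hence $\nabla^2h_n$ is Cauchy in $L^2(\Lambda^{-1}\pi)$, and its limit is $\nabla^2h$. ∎
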